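# Asymptotically best constants in a sum–difference inequality arising from multidimensional scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats a variational problem: maximize $E\|X-Y\|/E\|X+Y\|$ over all norms on $\mathbb R^n$ and all i.i.d. integrable random vectors $X,Y$ that are not almost surely zero. Buja, Logan, Reeds and Shepp showed that the ratio is at most 1 for the Euclidean norm. For general norms the triangle inequality gives the bound 2, and earlier examples, carried by vertices of a simplex, give $2-4/n+O(n^{-2})$. We show that, as $n\to\infty$, the supremum is
$$2-\frac2n-\Theta(n^{-4/3}).$$
For $\beta$th moments, $1\le\beta\le2$, it is $2^\beta[1-(2^\beta-1)/n-\Theta(n^{-4/3})]$. These rates are attained by replacing each vertex of a simplex with a cloud of points built from cubic polynomials over a finite field.

The same reduction applies to the $l_p$ norms, for which the bound 1 is known to fail when $p>2$. For first moments and unrestricted dimension, the supremum is $2-(\log p)/p+O(1/p)$ as $p\to\infty$.

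*Key words and phrases.* Multidimensional scaling, expected distance, inequalities, normed spaces, reproducing kernels.

## 1. Introduction

**1.1. Overview.** In their study of multidimensional scaling (MDS) with uninformative data, Buja, Logan, Reeds and Shepp (1994) proved that i.i.d. random vectors satisfy
$$E\|X-Y\|^\beta\le E\|X+Y\|^\beta \tag{1.1}$$
for the $l_p$ norm when $1\le p\le2$ and $0<\beta\le p$. They also showed by example that (1.1) fails for $p>2$. We ask how much of the inequality survives for other norms.

Let
$$C_n(\beta)=\sup\frac{E\|X-Y\|^\beta}{E\|X+Y\|^\beta}, \tag{1.2}$$
the supremum being over all norms on $\mathbb R^n$ and all i.i.d. $X,Y$ with $0<E\|X\|^\beta<\infty$. For $\beta\ge1$, the identity $X-Y=(X+Z)-(Y+Z)$, with $Z$ a third independent copy, gives $C_n(\beta)\le2^\beta$. Our main result (Theorem 3.1) is that, for $1\le\beta\le2$ and $n\to\infty$,
$$C_n(\beta)=2^\beta\left[1-\frac{2^\beta-1}{n}-\Theta(n^{-4/3})\right]. \tag{1.3}$$
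Here $\Theta(n^{-4/3})$ is a quantity lying between two positive constant multiples of $n^{-4/3}$.

Next let $D_p$ be the supremum of the ratio in (1.2) when $\beta=1$, the norm is the $l_p$ norm and the dimension is arbitrary. We prove (Theorem 6.1) that
$$D_p=2-\frac{\log p}{p}+O\!\left(\frac1p\right),\qquad p\to\infty. \tag{1.4}$$

Both upper bounds start from the equilibrium condition for a maximizing law (Section 2). When the ratio is near $2^\beta$, this condition forces most sums to have nearly the same length and most differences to have nearly twice that length. Section 3 gives the example for (1.3). In Section 4 we show that a fraction of about $1/n$ of the sums must nevertheless be long, which yields the second term of (1.3). In Section 5 we show that it takes further dimensions to make the corresponding differences long as well, which yields the third term. Section 6 contains the proof of (1.4).

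**1.2. Background and earlier work.** Lifshits, Schilling and Tyurin (2013) extended (1.1) to continuous negative-definite functions. Pinelis (2015) observed that it holds with $\beta=1$ for every norm on the plane, so that $C_1(1)=C_2(1)=1$. Johnson (2015) showed that it fails in every higher dimension. His examples, reproduced by Pinelis, give
$$C_3(1)\ge\frac{21}{19},\qquad C_n(1)\ge\frac{2(n-1)}{n+1}\quad(n\ge4).$$
The second bound comes from the uniform law on $n$ vertices of a simplex. By (1.3), its distance from 2 is asymptotically twice that of the optimum. Li and Madiman (2019) derived dimension-free moment comparisons in Banach spaces from small ball inequalities. We have found no earlier upper bound for general norms that improves on 2 in terms of the dimension.

Naor and Oleszkiewicz (2019) studied the least $K$ such that
$$E\|X-X'\|+E\|Y-Y'\|\le2K\,E\|X-Y\|, \tag{1.5}$$
where the four vectors are independent, $X'$ is a copy of $X$ and $Y'$ is a copy of $Y$. For $L_p$, $p\ge2$, they proved $2^{1-2/p}\le K\le2^{1-1/p}$. Giving $Y$ the law of $-X$ yields $D_p\le2^{1-1/p}=2-\Theta(1/p)$. Their lower bound on $K$ shows that the logarithm in (1.4) cannot be obtained from (1.5).

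Nor can (1.3) be obtained from (1.5). In $l_\infty^{2k}$, let $X$ be uniform on $\{\pm1\}^k\times\{0\}$ and $Y$ uniform on $\{0\}\times\{\pm1\}^k$. Then $K\ge2(1-2^{-k})$, which is exponentially close to 2.

Two of our tools are standard. The set system in Section 3 is that of Kautz and Singleton (1964). The trace argument in Section 4 is a form of the rank bound for matrices close to the identity [see Alon (2009)].

**1.3. Relevance of the results for MDS.** The null problem of MDS asks for the maximum of $E\|X-Y\|$ given $E\|X\|^2$. Multiplying $X$ by an independent random sign preserves the constraint and changes the objective to $\frac12(E\|X-Y\|+E\|X+Y\|)$. Under (1.1) this symmetrization loses nothing. By (1.3), the fraction of the objective that it retains, in the worst case over laws and norms on $\mathbb R^n$, is
$$\frac34+\frac1{4n}+\Theta(n^{-4/3}).$$

Our results are asymptotic. We do not determine $C_n(1)$ exactly for any $n\ge3$, nor the coefficient of $n^{-4/3}$.

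## 2. Reduction to optimal laws and preliminaries

Throughout, $1\le\beta\le2$ and $\kappa=2^\beta-1$. The constants in $O(\cdot)$ are absolute, and $X,Y,Z$ are independent with a common law $\mu$.

Fix a norm. By approximation in $L^\beta$, the supremum over laws in (1.2) may be restricted to laws on finite sets not containing 0. On such a set the ratio is a continuous function of the probabilities, so it attains its maximum.

Call a law $\mu$ with finite support $\Omega$ *optimal* if it maximizes the ratio among laws on $\Omega$ and is scaled so that $E\|X-Y\|^\beta=2^\beta$. Its *defect* $\varepsilon$ is defined by
$$E\|X+Y\|^\beta=1+\varepsilon.$$
Its ratio is then $2^\beta/(1+\varepsilon)$. Upper bounds on the ratio thus reduce to lower bounds on the defects of optimal laws.

For $x,y,z\in\Omega$ put
$$a(x,z)=\|x+z\|,\qquad b(x,y)=\|x-y\|,\qquad A=a^\beta,\qquad B=2(b/2)^\beta.$$
The triangle inequality and convexity give
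$$\delta(x,y,z):=A(x,z)+A(y,z)-B(x,y)\ge0,\qquad E\,\delta(X,Y,Z)=2\varepsilon. \tag{2.1}$$
We measure the surplus of a sum and the shortfall of a difference by the symmetric kernels
$$s=a-1+6\varepsilon,\qquad r=2+8\varepsilon-b.$$

**Lemma 2.1.** *Let $\mu$ be optimal with $\varepsilon\le10^{-4}$. On $\Omega\times\Omega$,*
$$A\ge1-6\varepsilon,\qquad B\le\min(b,2)+8\varepsilon,\qquad 0\le s\le3,\qquad r\ge0. \tag{2.2}$$
*Moreover, for every $x\in\Omega$,*
$$E\,s(x,Z)\le10\varepsilon,\qquad E\,r(x,Y)\le18\varepsilon. \tag{2.3}$$
*In particular, $\varepsilon>0$.*

*Proof.* Write $\bar A(x)=EA(x,Z)$, $\bar B(x)=EB(x,Y)$ and $C=2/(1+\varepsilon)$. The quadratic form with kernel $B-CA$ is nonpositive on laws on $\Omega$, and it vanishes at $\mu$, which charges every point. Differentiating at $\mu$ gives the equilibrium condition
$$\bar B(x)=C\bar A(x),\qquad x\in\Omega.$$

Averaging $\delta\ge0$ over $x$ and $y$ gives $\bar A(z)\ge1$. Averaging over $y$ and $z$ gives $C\bar A(x)\le\bar A(x)+1+\varepsilon$. Hence
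$$1\le\bar A\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\le1+4\varepsilon,\qquad \bar B\ge2-2\varepsilon.$$
Averaging over $y$ alone now gives $A(x,z)\ge\bar B(x)-\bar A(z)\ge1-6\varepsilon$. Averaging over $z$ alone gives $B(x,y)\le\bar A(x)+\bar A(y)\le2+8\varepsilon$. Also $B\le b$ whenever $b\le2$. This proves the first two inequalities in (2.2), and taking $\beta$th roots gives $s\ge0$ and $r\ge0$.

By Jensen's inequality, $Ea(x,Z)\le1+4\varepsilon$. Also $Eb(x,Y)\ge\bar B(x)-8\varepsilon\ge2-10\varepsilon$. These two bounds are (2.3). The identity $x+z=(x+Y)+(z+Z)-(Y+Z)$ gives $a\le3+12\varepsilon$, so $s\le3$. Finally, $r(x,x)\ge2$, so (2.3) forces $\varepsilon>0$. □

The basic estimate bounds the defect from below by the frequency of long sums. Set
$$w=\min(1,s),\qquad W=E\,w(X,Y)^2.$$

**Defect inequality.** *Under the assumptions of Lemma 2.1,*
$$\varepsilon\ge\kappa W+E[w^2(1-w)]+\tfrac12E[r\,w^2]-O(\varepsilon^2), \tag{2.4}$$
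*where all kernels are evaluated at $(X,Y)$.*

We postpone its proof to Section 7.

## 3. Derivation of the form of the best constant

Define $\varepsilon_n$ by $C_n(\beta)=2^\beta/(1+\varepsilon_n)$. Formula (1.3) is equivalent to the following statement.

**Theorem 3.1.** *There are absolute positive constants $c_1,c_2,n_0$ such that, for $1\le\beta\le2$ and $n\ge n_0$,*
$$\frac\kappa n+c_1n^{-4/3}\le\varepsilon_n\le\frac\kappa n+c_2n^{-4/3}. \tag{3.1}$$

The lower bound is proved in Sections 4 and 5. Here we give the example.

*Proof of the upper bound in (3.1).* We may use a seminorm, since seminorms are pointwise limits of norms. For a real vector $\xi$, let $\operatorname{osc}\xi=\max_i\xi_i-\min_i\xi_i$.

For large $n$, choose a prime $q$ with $n^{1/3}\le q\le2n^{1/3}$, and put $N=n-q^2$. Let $\mathcal P$ be the set of the $q^4$ polynomials of degree at most 3 over $\mathbb F_q$. For $P\in\mathcal P$, let $\chi_P\in\mathbb R^{\mathbb F_q\times\mathbb F_q}$ be the indicator of the graph of $P$. Define a linear map $T:\mathbb R^{\mathbb F_q\times\mathbb F_q}\to\mathbb R^{\mathcal P}$ by
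$$(T\eta)_Q=\frac1{q+3}\sum_{t\in\mathbb F_q}\eta(t,Q(t)).$$
Two distinct polynomials in $\mathcal P$ agree in at most three points. So $T\chi_P$ has the entry $q/(q+3)$ at $P$, and its other entries lie in $[0,3/(q+3)]$. Consequently, for $P\ne Q$,
$$\operatorname{osc}T(\chi_P+\chi_Q)\le1,\qquad \operatorname{osc}T(2\chi_P)\le2,\qquad \operatorname{osc}T(\chi_P-\chi_Q)\ge2\,\frac{q-3}{q+3}. \tag{3.2}$$

On $\mathbb R^N\times\mathbb R^{q^2}=\mathbb R^n$ use the seminorm
$$\|(\xi,\eta)\|=\max(\operatorname{osc}\xi,\ \operatorname{osc}T\eta).$$
Let $X=(e_I,\chi_P)$, where $e_1,\dots,e_N$ are the coordinate vectors and $I,P$ are independent and uniform. Let $Y=(e_J,\chi_Q)$ be an independent copy.

We always have $\|X+Y\|\le2$, and $\|X+Y\|\le1$ unless $I=J$ or $P=Q$. Thus
$$E\|X+Y\|^\beta\le1+\kappa\left(N^{-1}+q^{-4}\right).$$
If $I\ne J$, then $\|X-Y\|\ge2$. If $I=J$ and $P\ne Q$, then (3.2) gives $(\|X-Y\|/2)^\beta\ge1-12/q$. Thus
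$$2^{-\beta}E\|X-Y\|^\beta\ge1-\frac{12/q+q^{-4}}{N}.$$
Each of $N^{-1}-n^{-1}$, $q^{-4}$ and $(qN)^{-1}$ is $O(n^{-4/3})$, and the bound follows. □

**Remark.** The first component alone is essentially Johnson's example. For $\beta=1$ it loses $2/N$ in the ratio because the sum is long when $I=J$, and another $2/N$ because the difference then vanishes. The second component removes almost all of the latter loss. Its difference is needed only on an event of probability $1/N$, so it need only be accurate to within $O(1/q)$. This is why $o(n)$ additional dimensions suffice.

## 4. The term of order $1/n$

Let $\mu$ be an optimal law in $\mathbb R^n$ with $\varepsilon\le10^{-4}$. We construct, for most $x\in\Omega$, an affine function that equals 1 at $x$ and is small at points $z$ for which $w(x,z)$ is small.

For $x,y\in\Omega$ choose linear functionals $f_{xy}$ of dual norm at most 1 such that
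$$f_{xy}(x-y)=b(x,y),\qquad f_{yx}=-f_{xy}.$$
Put
$$c(x,y)=f_{xy}(x+y),\qquad h_{xy}(z)=f_{xy}\!\left(z+\frac{x+y}2\right).$$
The kernel $c$ is antisymmetric. Abbreviate $b=b(x,y)$, $r=r(x,y)$ and $c=c(x,y)$. Then
$$h_{xy}(x)=\frac b2+c,\qquad h_{xy}(x)-h_{xy}(y)=b. \tag{4.1}$$
Since $h_{xy}(z)=f_{xy}(x+z)-b/2=f_{xy}(y+z)+b/2$, we have, for $z\in\Omega$,
$$-s(y,z)-\frac r2+10\varepsilon\le h_{xy}(z)\le s(x,z)+\frac r2-10\varepsilon. \tag{4.2}$$
In particular $Eh_{xy}(Z)\ge-r/2$, by (2.3). Averaging the inequality $h_{xy}(z)+h_{xy}(Z)\le a(z,Z)+c$ therefore gives
$$h_{xy}(z)\le1+4\varepsilon+c+\frac r2=h_{xy}(x)+r. \tag{4.3}$$

We now average over those $y$ for which $c(x,y)$ has the favorable sign. Let
$$\Gamma(x)=\{y\in\Omega:c(x,y)\ge0\},\qquad \tau(x)=\mu(\Gamma(x)),\qquad \rho(x)=\frac{18\varepsilon}{\tau(x)}.$$
For any $x$ and $y$, either $y\in\Gamma(x)$ or $x\in\Gamma(y)$. So the set $U=\{\tau\le t\}$ satisfies $\mu(U)^2\le2t\mu(U)$, that is,
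$$\mu\{\tau\le t\}\le2t. \tag{4.4}$$
Let $G=\{\tau>\sqrt\varepsilon\}$. Then $\mu(G)\ge1-2\sqrt\varepsilon$, and $\rho\le1/2$ on $G$.

For $x\in G$ put $h_x=E[h_{xY}\mid Y\in\Gamma(x)]$. By (2.3), the conditional means of $r(x,Y)$ and $s(Y,z)$ are at most $\rho=\rho(x)$. Hence (4.1)–(4.3) give
$$h_x(x)\ge1-\frac\rho2,\qquad -\frac{3\rho}2\le h_x(z)\le\min\left\{s(x,z)+\frac\rho2,\ h_x(x)+\rho\right\}.$$
The affine function $g_x=h_x/h_x(x)$ therefore satisfies
$$g_x(x)=1,\qquad -2\rho(x)\le g_x(z)\le w(x,z)+2\rho(x),\quad z\in\Omega. \tag{4.5}$$

Put $m(x)=Eg_x(Z)^2$ and
$$W_1=E[m(X);\,X\in G],\qquad W_2=E[(w(X,Z)+2\rho(X))^2;\,X\in G].$$
By (2.3), $E(w(x,Z)+2\rho)^2\le Ew(x,Z)^2+7\rho^2$. By (4.4),
$$E[\tau(X)^{-2};\,X\in G]\le\int_{\sqrt\varepsilon}^\infty2t^{-3}\cdot2t\,dt=\frac4{\sqrt\varepsilon}.$$
These estimates, together with (4.5) and the defect inequality, give
$$W_1\le W_2\le W+O(\varepsilon^{3/2})\le\frac\varepsilon\kappa+O(\varepsilon^{3/2}). \tag{4.6}$$

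The dimension enters as follows. Let $V\subset L^2(\mu)$ be the space of affine functions, with inner product $\langle\cdot,\cdot\rangle$. Write $|\cdot|_1$ and $|\cdot|_2$ for the norms of $L^1(\mu)$ and $L^2(\mu)$. For $x\in\Omega$, let $k_x\in V$ be the reproducing kernel, so that $\langle h,k_x\rangle=h(x)$ for all $h\in V$. Expansion in an orthonormal basis gives
$$E|k_X|_2^2=\dim V\le n+1. \tag{4.7}$$
For $x\in G$ we have $\langle g_x,k_x\rangle=1$, and so
$$k_x=\frac{g_x}{m(x)}+j_x,\qquad j_x\perp g_x,\qquad |k_x|_2^2=\frac1{m(x)}+|j_x|_2^2. \tag{4.8}$$
The Cauchy–Schwarz inequality now yields
$$\frac{\mu(G)^2}{W_1}+E\big[|j_X|_2^2;\,X\in G\big]\le n+1. \tag{4.9}$$

By (4.6) and (4.9),
$$(1-2\sqrt\varepsilon)^2\le(n+1)\left(\frac\varepsilon\kappa+O(\varepsilon^{3/2})\right).$$
Thus $\varepsilon_n\ge\kappa/n-O(n^{-3/2})$. It also follows that $n\varepsilon_n$ is bounded below by a positive absolute constant for all $n\ge1$.

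## 5. The term of order $n^{-4/3}$

We prove the lower bound in (3.1). The idea is that near equality in Section 4 makes $k_x$ and $k_y$ close whenever $x+y$ is long. The function $h_{xy}$ is then too small to separate $x$ from $y$.

Suppose the bound is false. Then there is a sequence of dimensions $n\to\infty$, with exponents $\beta\in[1,2]$, norms and optimal laws, such that
$$\varepsilon\le\frac{\kappa+\zeta}n,\qquad \zeta=o(n^{-1/3}).$$
Increasing $\zeta$ if necessary, assume $\zeta\ge n^{-1/2}$.

By (4.9), $W_1\ge(1-O(\zeta))/n$. By (4.6), each of $W_1$, $W_2$, $W$ and $\varepsilon/\kappa$ therefore equals $(1+O(\zeta))/n$. Substituting this in (2.4) and (4.9), we obtain
$$E[w^2(1-w)]+E[r\,w^2]=O(\zeta/n),\qquad W_2-W_1=O(\zeta/n), \tag{5.1}$$
$$E\big[|j_X|_2^2;\,X\in G\big]=O(\zeta n). \tag{5.2}$$

Draw a pair $(x,y)$ from the symmetric law $\pi$ having density $w^2/W$ with respect to $\mu\times\mu$. We use $O_\pi$ and $o_\pi$ for orders in probability along the sequence. The density of $\pi$ is $O(n)$. Its marginals have density at most $10\varepsilon/W=O(1)$ with respect to $\mu$. Hence $x,y\in G$ with probability tending to 1, and we work on that event.

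By (5.1) and Markov's inequality,
$$1-w(x,y)=O_\pi(\zeta),\qquad r(x,y)=O_\pi(\zeta). \tag{5.3}$$
By (4.4), (4.7), (4.8) and (5.2),
$$\rho(x)=O_\pi(1/n),\qquad \frac1{m(x)}\le|k_x|_2^2=O_\pi(n),\qquad |j_x|_2^2=O_\pi(\zeta n), \tag{5.4}$$
and likewise for $y$.

The quantity $(w(x,y)+2\rho(x))^2-g_x(y)^2$ is nonnegative by (4.5). Its $\pi$-integral over $\{x\in G\}$ is at most $(W_2-W_1)/W=O(\zeta)$. Hence $g_x(y)^2=1+o_\pi(1)$. Since $g_x(y)\ge-2\rho(x)$, this means that $g_x(y)=1+o_\pi(1)$. Therefore
$$\langle k_x,k_x-k_y\rangle=\frac{1-g_x(y)}{m(x)}+\langle j_x,k_x-k_y\rangle=o_\pi(n).$$
Adding the same relation with $x$ and $y$ interchanged gives $|k_x-k_y|_2^2=o_\pi(n)$.

Put
$$\Delta=\frac{g_x}{m(x)}-\frac{g_y}{m(y)}=(k_x-k_y)-(j_x-j_y).$$
By (4.5) and (2.3), $|g_x|_1\le10\varepsilon+2\rho(x)$. With (5.4), we conclude that
$$|\Delta|_2=o_\pi(\sqrt n),\qquad |\Delta|_1=O_\pi(1). \tag{5.5}$$

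Now take $h=h_{xy}$. By (4.2),
$$|h(z)|\le s(x,z)+s(y,z)+\tfrac12r(x,y).$$
By Lemma 2.1, $s(x,\cdot)$ and $s(y,\cdot)$ have $L^2(\mu)$ norm at most $\sqrt{30\varepsilon}$. So (5.3) and (5.5) give
$$|\langle h,\Delta\rangle|\le2\sqrt{30\varepsilon}\,|\Delta|_2+\tfrac12r(x,y)\,|\Delta|_1=o_\pi(1).$$
Moreover $|h|_2\le2\sqrt{30\varepsilon}+r(x,y)/2=O_\pi(\zeta)$, whence
$$|\langle h,j_x-j_y\rangle|=O_\pi\big(\sqrt{\zeta^3n}\big)=o_\pi(1).$$
It follows from (4.1) that
$$b(x,y)=h(x)-h(y)=\langle h,k_x-k_y\rangle=o_\pi(1).$$
But (5.3) gives $b(x,y)=2+8\varepsilon-r(x,y)=2+o_\pi(1)$. This contradiction completes the proof of Theorem 3.1. □

## 6. The case of the $l_p$ norms

In this section $\beta=1$ and $\|\cdot\|$ is the $l_p$ norm.

**Theorem 6.1.** *As $p\to\infty$, $D_p=2-(\log p)/p+O(1/p)$. The same formula holds when the dimension is fixed at $\lceil p\rceil$.*

*Proof.* We begin with the example. Let $N=\lceil p\rceil$ and $\theta=(\log N)/(2p)$. With $I$ uniform on $\{1,\dots,N\}$, put
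$$X=2e_I-\tfrac12(1-\theta)(1,\dots,1)\in\mathbb R^N.$$
If $X\ne Y$, then $\|X-Y\|\ge2$ and
$$\|X+Y\|^p=2(1+\theta)^p+(N-2)(1-\theta)^p\le2e^{\theta p}+Ne^{-\theta p}=3\sqrt N.$$
If $X=Y$, then $\|X+Y\|\le4+N^{1/p}\le6$. The ratio is therefore at least
$$\frac{2(1-1/N)}{(3\sqrt N)^{1/p}+6/N}=2-\frac{\log p}p+O\!\left(\frac1p\right).$$

For the upper bound, let $\mu$ be an optimal law in any dimension. We must show that
$$2\varepsilon\ge\frac{\log p}p-O\!\left(\frac1p\right). \tag{6.1}$$
We may assume that $p$ is large and that $\varepsilon\le(\log p)/p$, so Lemma 2.1 applies.

Let $R(x,z)$ be the indicator of $a(x,z)\ge5/4$. Since $R\le4s$, we have $ER(x,Z)\le40\varepsilon$ for every $x\in\Omega$. Put
$$\gamma=ER(X,Z),\qquad \sigma=\gamma+\frac1p\le1.$$
Take the norming functionals $f_{xy}$ as in Section 4, and let $p'=p/(p-1)$. The $i$th coefficient of $f_{xy}$ has modulus $t_i^{1/p'}$, where
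$$t_i=t_i(x,y)=\frac{|x_i-y_i|^p}{b(x,y)^p},$$
with $t_i=0$ if $x=y$. Set
$$L(x,y,z)=a(x,z)-f_{xy}(x+z),\qquad H=(1-R(X,Z))(1-R(Y,Z)).$$
Then $\delta(x,y,z)=L(x,y,z)+L(y,x,z)$, and $R(X,Z)+H\le1$. By (2.2), $\delta\ge1/4-14\varepsilon\ge1/8$ when $R(x,z)=1$. Hence, by symmetry,
$$2\varepsilon\ge\frac\gamma8+2E[L(X,Y,Z)H]. \tag{6.2}$$

We estimate $L$ by Young's inequality, with weights that favor rare values of a coordinate. For $y\in\Omega$ let
$$S_i(y)=\begin{cases}\{z:z_i\ge y_i\},&y_i\ge0,\\ \{z:z_i\le y_i\},&y_i<0,\end{cases}$$
and put
$$\nu_i(y)=\mu(S_i(y)),\qquad \lambda_i(y)=1+\frac{\sigma}{(\sigma+\nu_i(y))^2}.$$
Then $1\le\lambda_i\le1+p$. Considering each sign separately shows that $P(\nu_i(Y)\le t)\le2t$, so
$$E\lambda_i(Y)\le1+2\int_0^\infty\frac{\sigma\,dt}{(\sigma+t)^2}=3.$$

Let $u=(x+z)/a(x,z)$, a unit vector not depending on $y$. Young's inequality gives
$$f_{xy}(u)\le\frac1{p'}\sum_it_i\,\lambda_i(y)^{-1/(p-1)}+\frac1p\sum_i|u_i|^p\lambda_i(y).$$
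Since $\sum t_i\le1$, it follows that
$$L(x,y,z)\ge a(x,z)\left[\Lambda(x,y)-\frac1p\sum_i|u_i|^p\lambda_i(y)\right],$$
where
$$\Lambda(x,y)=\frac1{p'}\sum_it_i\left(1-\lambda_i(y)^{-1/(p-1)}\right)\ge0.$$
Now $a\ge1-6\varepsilon$ and $E[H\mid X,Y]\ge1-80\varepsilon$. Therefore
$$E[LH]\ge(1-86\varepsilon)E\Lambda-\frac{3(1+\varepsilon)}p.$$
Because $0\le\log\lambda_i\le\log(1+p)$, we have $\Lambda=p^{-1}\sum_it_i\log\lambda_i(y)+O(p^{-2}\log^2p)$, and in particular $\varepsilon\Lambda=O(p^{-2}\log^2p)$. Thus
$$E[LH]\ge\frac1p\,E\sum_it_i(X,Y)\log\lambda_i(Y)-O\!\left(\frac1p\right). \tag{6.3}$$

It remains to show that about half of the weight $t_i$ falls on rare values. Let $J(x,y)=\{i:|y_i|\ge|x_i|\}$ if $b(x,y)\ge3/2$, and let $J(x,y)$ be empty otherwise. By (2.3), $P(b(X,Y)<3/2)\le36\varepsilon$. So, by symmetry,
$$E\sum_{i\in J}t_i\ge\frac12-18\varepsilon.$$
If $i\in J(x,y)$ and $z\in S_i(y)$, then $|y_i+z_i|\ge2|y_i|\ge|x_i-y_i|$. Thus, when $J(x,y)$ is nonempty,
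$$\sum_{i\in J:\ z\in S_i(y)}t_i\le\min\left\{1,\ \frac{a(y,z)^p}{b(x,y)^p}\right\}\le R(y,z)+(5/6)^p.$$
Averaging over $x,y,z$ gives, for large $p$,
$$E\sum_{i\in J}t_i\,\nu_i(Y)\le\gamma+(5/6)^p\le\sigma.$$
Finally, $\log\lambda_i\ge0$ and $\log\lambda_i\ge\log(1/\sigma)-2\nu_i/\sigma$. Using the second bound on $J$ and the first off $J$, we get
$$E\sum_it_i\log\lambda_i(Y)\ge\left(\frac12-18\varepsilon\right)\log\frac1\sigma-2\ge\frac12\log\frac1\sigma-O(1).$$
Substitution in (6.3) and (6.2) yields
$$2\varepsilon\ge\frac1p\left[\log p+\frac{p\gamma}8-\log(1+p\gamma)-O(1)\right].$$
The function $t/8-\log(1+t)$ is bounded below on $[0,\infty)$, so (6.1) holds. □

## 7. Proof of the defect inequality

Put
$$\phi(s)=(1+s)^\beta-1,\qquad v=\min(1,4s).$$
We first check that, for $s\ge0$ and $w=\min(1,s)$,
$$\phi(s)\,v\ge\kappa w^2+w^2(1-w). \tag{7.1}$$
For $s\ge1$ this says only that $\phi(s)\ge\kappa$. For $s\le1/4$ it follows from $\phi(s)v\ge4s^2\ge(\kappa+1)s^2$. For $1/4\le s\le1$ we have $v=1$, and we use the concavity of
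$$\frac{\phi(s)}s=\beta\int_0^1(1+ts)^{\beta-1}\,dt,$$
which holds because $1\le\beta\le2$. This function equals $\beta\ge1$ at 0 and $\kappa$ at 1. Hence $\phi(s)\ge\kappa s^2+s(1-s)$, and (7.1) follows.

By (2.2), the kernel $\delta$ is bounded by an absolute constant and satisfies
$$\delta(x,y,z)\ge A(x,z)-1-14\varepsilon\ge\phi(s(x,z))-O(\varepsilon), \tag{7.2}$$
$$\delta(x,y,z)\ge2-b(x,y)-20\varepsilon=r(x,y)-O(\varepsilon). \tag{7.3}$$

Let $v_1=v(X,Z)$, $v_2=v(Y,Z)$ and $v_3=v(X,Y)$. These numbers lie in $[0,1]$, so
$$1\ge v_1+v_2+v_3-v_1v_2-v_1v_3-v_2v_3. \tag{7.4}$$
Any two of them share one of the three points and are independent given that point. By (2.3), $Ev_i\le40\varepsilon$ and $Ev_iv_j\le(40\varepsilon)^2$ for $i\ne j$.

Multiply (7.4) by $\delta\ge0$ and take expectations. Apply (7.2) to the term $v_1$, its mirror image in $x$ and $y$ to $v_2$, and (7.3) to $v_3$. The result is
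$$2\varepsilon=E\delta\ge2E[\phi(s)\,v]+E[r\,v]-O(\varepsilon^2).$$
In view of (7.1) and $v\ge w^2$, this gives (2.4). □

## References

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* **18** 3–15.

Buja, A., Logan, B. F., Reeds, J. A. and Shepp, L. A. (1994). Inequalities and positive-definite functions arising from a problem in multidimensional scaling. *Ann. Statist.* **22** 406–438.

Johnson, W. B. (2015). Contribution to MathOverflow question 208194, "An inequality for two independent identically distributed random vectors in a normed space."

Kautz, W. H. and Singleton, R. C. (1964). Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory* **10** 363–377.

Li, J. and Madiman, M. (2019). A combinatorial approach to small ball inequalities for sums and differences. *Combin. Probab. Comput.* **28** 100–129.

Lifshits, M., Schilling, R. L. and Tyurin, I. (2013). A probabilistic inequality related to negative definite functions. In *High Dimensional Probability VI* 73–80. Springer, Basel.

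Naor, A. and Oleszkiewicz, K. (2019). Moments of the distance between independent random vectors. arXiv:1905.01274.

Pinelis, I. (2015). Explicit additive decomposition of norms on $\mathbb R^2$. arXiv:1506.00537.
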